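\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\ot}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}

\begin{document}
\pagestyle{headings}

\title{Irreducible dependencies of product tensors and the Finiteness
Conjecture for exactly weighted clause-sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Irreducible dependencies of product tensors}
\institute{}
\maketitle

\begin{abstract}
An unsatisfiable hitting clause-set is a linear identity: the indicator functions of the subcubes falsifying its clauses add up to $1$. These functions are product tensors. Deficiency and irreducibility, the notions by which Kullmann and Zhao approached their Finiteness Conjecture, make sense for every finite set $Y$ of product tensors. The \emph{deficiency} is $\delta(Y) := h - \sum_j (d_j-1)$, where $h$ is the dimension spanned by $Y$ and $d_j$ is the dimension spanned in coordinate $j$. We call $Y$ \emph{irreducible} if it is not a direct sum, and is not glued from two parts, of at least two elements each, along a single product tensor.

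We prove that, over an algebraically closed field, an irreducible $Y$ lies on a rational normal curve of product tensors or varies in at most $\delta(Y)+1$ coordinates. The bound is sharp, and no general position is assumed. It follows that the strong Finiteness Conjecture holds with weights from any field. Namely, if a clause-set of deficiency $k$ has at least one variable, contains each of its literals in both signs at least twice, and has a weighted sum equal to $1$ without vanishing subsums, then it has at most $4k-5$ variables. It also follows that a decomposition into $r$ product tensors, with Kruskal ranks at least $k_j$ where $2 \le k_j < r$ and $2r < \sum_j k_j$, is unique as soon as it is locally unique.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A clause-set is hitting if any two of its clauses clash, and the unsatisfiable hitting clause-sets (UHITs) are the partitions of the boolean cube into subcubes. Write $c(F)$ and $n(F)$ for the numbers of clauses and variables of $F$, and $\delta(F) := c(F)-n(F)$ for its deficiency. Call $F$ nonsingular if each of its variables occurs at least twice with each sign. The Finiteness Conjecture (FC) of Kullmann and Zhao \cite{KZ11,KZ16} asserts that $n(F)$ is bounded for nonsingular UHITs of deficiency $k$. Its strong form gives the maximum as $4k-5$ for $k \ge 2$.

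In \cite{KZ16} this value is shown to be attained, and the case $k=3$ is proved. The general case is reduced there to \emph{clause-irreducible} UHITs, where no proper subset of two or more clauses is equivalent to one clause; this notion goes back to covering systems \cite{Kor84,BFF90}. Filmus et al.\ \cite{FHK23} conjectured that clause-irreducible UHITs fulfil $c \ge 2n-1$, that is, $n \le \delta+1$. This was recently proved in \cite{Min26}, and with the reduction of \cite{KZ16} it settles FC.

We show that this finiteness is a special case of a theorem in multilinear algebra, which needs neither disjointness, nor positivity, nor two-valued variables. For a clause $C$ let $\chi_C$ be the indicator function of the assignments falsifying $C$. It is a tensor product with one of the vectors $(1,0)$, $(0,1)$, $(1,1)$ for each variable. For the empty clause we have $\chi_\bot = 1$, and $F$ is a UHIT iff $\sum_{C \in F} \chi_C = \chi_\bot$ holds over the rationals.

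Now let $K$ be an algebraically closed field, and let $E = E_1 \ot \dots \ot E_m$ for finite-dimensional $K$-spaces $E_j$. A \textbf{point} is a non-zero product tensor $u_1 \ot \dots \ot u_m$, taken up to scalars. A \textbf{configuration} is a finite non-empty set $Y$ of points. Its span is $\spn{Y}$, and $h(Y) := \dim \spn{Y}$. Let $d_j(Y)$ be the dimension spanned by the $j$-th coordinates $u_j$ of its points. Coordinate $j$ is \textbf{active} if $d_j(Y) \ge 2$, and $n(Y)$ is the number of active coordinates. A \textbf{circuit} is a minimal linearly dependent configuration.

\begin{definition}\label{def:irr}
The \textbf{deficiency} of $Y$ is $\delta(Y) := h(Y) - \sum_j (d_j(Y)-1)$. We call $Y$ \textbf{connected} if $\spn{S} \cap \spn{T} \ne 0$ for all partitions of $Y$ into non-empty sets $S, T$. A \textbf{factorisation} is a partition with $\abs{S}, \abs{T} \ge 2$ such that $\spn{S} \cap \spn{T}$ is spanned by one point. A connected $Y$ without factorisations is \textbf{irreducible}.
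\end{definition}

For a clause-set $F$ let $Y_F := \set{\chi_C : C \in F \cup \set{\bot}}$. If $F \ne \set{\bot}$ is a UHIT, then $Y_F$ is a circuit with the same $n$ and $\delta$ as $F$. The indicator function of a non-empty set is a product tensor iff the set is a subcube, and so $Y_F$ is irreducible iff $F$ is clause-irreducible. For general configurations, interpolation yields irreducible examples where $n$ is not bounded in terms of $\delta$.

\begin{definition}\label{def:rat}
$Y$ is \textbf{rational} if there are vector polynomials $\vp_j \in E_j[t]$ with $\sum_j \deg \vp_j \le h(Y)-1$, such that every $z \in Y$ is represented by a value $\vp(t_z)$, $t_z \in K$, of $\vp := \vp_1 \ot \dots \ot \vp_m$.
\end{definition}

\begin{example}\label{exp:rat}
Any $n+2$ values of $t \mapsto (1,t)^{\ot n}$ form a rational circuit with $n$ active coordinates and deficiency $1$. It is irreducible, since all points in its span lie on the closure of this curve (Fact \ref{f:hankel} below), and any $n+1$ points of the curve are independent.
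\end{example}

Our main result (Theorem \ref{thm:main}) is that there is no other obstruction:
\begin{quote}
\emph{If $Y$ is irreducible and not rational, then $n(Y) \le \delta(Y)+1$, and equality is possible only for circuits.}
\end{quote}
So a minimal vanishing sum of fewer than $\sum_{j \text{ active}} d_j$ product tensors is an interpolation identity, unless it has a non-trivial subsum which is again a product tensor. The bound is sharp for every $n \ge 3$:

\begin{example}\label{exp:cycle}
Consider the cyclic sequence $x_1, x_1x_2, x_2, x_2x_3, \dots, x_n, x_nx_1$ of $2n$ independent functions on $\set{0,1}^n$. Up to sign, the differences of neighbours are the $2n$ clause functions $x_i(1-x_{i \pm 1})$. They form a circuit with $\delta = n-1$. A subsum of the relation has degree at most $2$ and vanishes at both constant assignments. If it is a product, then it is a multiple of some $x_i(1-x_j)$, hence of a member of the circuit. So the circuit is irreducible. It is not rational: total degree $2n-2$ would make some $\vp_j$ linear, hence injective, while each coordinate takes only three values.
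\end{example}

We derive three consequences.
\begin{enumerate}
\item Every connected configuration of deficiency $k$ is glued, along a tree, from rational pieces, pieces with at most two active coordinates, and at most $k-1$ further pieces. The latter have at most $3(k-1)$ active coordinates altogether (Corollary \ref{cor:structure}).
\item The strong form of FC holds for all nonsingular $F$ with $n(F) \ge 1$ which admit, over any field, an identity $\sum_{C \in F} w(C)\chi_C = 1$ without vanishing subsums (Theorem \ref{thm:fc}). This covers exact multiple covers of the cube, and minimal identities with signed or modular weights. Such variants of hitting clause-sets are studied in proof complexity \cite{FHR24,NS26}.
\item Consider a sum of $r$ product tensors with Kruskal ranks at least $k_j$, where $2 \le k_j < r$ and $2r < \sum_j k_j$. It is the unique shortest decomposition iff it is locally unique (Theorem \ref{thm:unique}). Kruskal's uniqueness theorem \cite{Kru77,SB00} requires $2r < \sum_j k_j - (m-2)$.
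\end{enumerate}

The closest earlier results are the following. The inequality $\delta(Y) \ge 1$ for connected $Y$ is the splitting theorem of Lovitz and Petrov \cite{LP23}; it also follows from the Kneser theorem for codes of Mirandola and Z\'emor \cite{MZ15}. The Vosper theorem \cite[Theorem 4.2]{MZ15} yields rationality for two coordinates, deficiency $1$ and at least $h(Y)+2$ points, provided that the points are in general position in both coordinates. The theorem of \cite{Min26} is our bound for $Y = Y_F$ with $F$ a UHIT. Its proof, like ours, compares the ranks of projections. It relies on unions and inclusions of subsets of the cube, which are not available when weights can cancel. For symmetric tensors of order four, the counterpart of the third consequence is due to Angelini, Chiantini and Vannieuwenhoven \cite{ACV17}.

The proof removes one coordinate at a time. Section \ref{sec:ears} measures the deficiency lost in such a step. A projection of an irreducible configuration can be reducible. Section \ref{sec:factors} shows that then the configuration can be cut into two smaller irreducible ones, along a linear space of product tensors. Section \ref{sec:rational} treats the case that no projection loses deficiency, and completes the induction. Sections \ref{sec:exact} and \ref{sec:unique} contain the applications.

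\section{Preliminaries}
\label{sec:prelim}

We identify points with representing tensors, rescaling them when convenient. Let $D(Y)$ be the sum of $d_j(Y)$ over the active $j$. Thus
\begin{equation}\label{eq:hD}
h(Y) - D(Y) = \delta(Y) - n(Y).
\end{equation}
Let $E^j$ be the tensor product of the $E_i$ with $i \ne j$, so that $E = E_j \ot E^j$. The \textbf{projection} $Y^j$ is the \emph{set} of points $v$ of $E^j$ with $u \ot v \in Y$ for some $u$. A subspace is \textbf{axial} if it has the form $L \ot v$, for a subspace $L \sse E_j$ and a point $v$ of $E^j$. All its non-zero elements are product tensors. We need four standard facts.
\begin{enumerate}
\item\label{f:cap} $(U \ot V) \cap (U' \ot V') = (U \cap U') \ot (V \cap V')$.
\item\label{f:syl} (Sylvester) If $\sum_{i=1}^p u_i \ot v_i = 0$, then $\dim \spn{u_1,\dots,u_p} + \dim \spn{v_1,\dots,v_p} \le p$.
\item\label{f:prod} A tensor which has rank one in $E_j \ot E^j$ for every $j$ is a product tensor. A two-dimensional subspace containing three different points is axial.
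\item\label{f:hankel} If a Hankel matrix $(y_{a+b})$ with at least two rows and two columns has rank one, then $(y_0,y_1,\dots)$ is proportional to some $(1,\tau,\tau^2,\dots)$ or to $(0,\dots,0,1)$; see \cite[Lecture 1]{Har92}.
\end{enumerate}

Connectedness is that of the linear matroid \cite{Oxl}. A connected configuration with more than one point has at least three points, each lying in the span of the others. Projections of connected configurations are connected, by Fact \ref{f:cap}.

If $Y$ is rational, then $\spn{Y}$ lies in the span of the coefficients of $\vp$. So $\vp$ has degree exactly $h(Y)-1$ and independent coefficients; that is, it parametrises a \textbf{rational normal curve}. Hence any $h(Y)$ points of $Y$ are independent, as they are in a circuit. Furthermore $\deg \vp_j \ge d_j(Y)-1$.

\section{Ears and the deficiency}
\label{sec:ears}

For $\emptyset \ne X \sse Y$, an \textbf{ear} on $X$ is an inclusion-minimal $P \sse Y \sm X$ with $\spn{P} \cap \spn{X} \ne 0$. By minimality $P$ is independent, and $\spn{P} \cap \spn{X}$ is spanned by a single vector $q_P$, in which every point of $P$ has a non-zero coefficient. So $h(X \cup P) = h(X) + \abs{P} - 1$. The ear forms a circuit with some points of $X$, whence $X \cup P$ is connected if $X$ is. If $Y$ is connected and $X \ne Y$, then an ear on $X$ exists.

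Fix a coordinate $j$, and write $z = u_z \ot v_z \in E_j \ot E^j$. Let $U_X$ and $V_X$ be the spans of the $u_z$ and of the $v_z$ for $z \in X$, and let
\[
\ve_j(X) := h(X) + 1 - \dim U_X - \dim V_X = \delta(X) - \delta(X^j).
\]
The next lemma is the ear argument of \cite{LP23}, with its case of equality made explicit.

\begin{lemma}\label{lem:ear}
For an ear $P$ on $X$ we have $\ve_j(X \cup P) \ge \ve_j(X)$. In case of equality,
\[
\dim (U_X \cap U_P) = \dim (V_X \cap V_P) = 1 \quad \text{and} \quad \dim U_P + \dim V_P = \abs{P}+1,
\]
and $q_P$ has rank one in $E_j \ot E^j$.
\end{lemma}
\begin{proof}
Let $i_U, i_V$ be the dimensions of the two intersections. By Fact \ref{f:cap} we have $q_P \in (U_X \cap U_P) \ot (V_X \cap V_P)$, and so $i_U, i_V \ge 1$. Let $\alpha := \dim U_P - i_U$ and $\beta := \dim V_P - i_V$. Scale $P$ so that $q_P = \sum_{z \in P} u_z \ot v_z$. This sum vanishes in $(E_j/U_X) \ot E^j$, so Fact \ref{f:syl} gives $\alpha + \beta + i_V \le \abs{P}$. Symmetrically $\alpha + \beta + i_U \le \abs{P}$. Therefore
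\[
\ve_j(X \cup P) - \ve_j(X) = \abs{P} - 1 - \alpha - \beta \ge \max(i_U,i_V) - 1 \ge 0,
\]
and equality forces $i_U = i_V = 1$ and $\alpha + \beta = \abs{P}-1$. \qed
\end{proof}

A connected configuration is reached from each of its non-empty subsets by adding ears. A single point has $\ve_j = 0$ and $\delta = 1$. Projecting away one coordinate after the other, we obtain:

\begin{corollary}[\cite{LP23}]\label{cor:lp}
If $Y$ is connected, then $\ve_j(X) \le \ve_j(Y)$ for all non-empty $X \sse Y$. Moreover $\ve_j(Y) \ge 0$ and $\delta(Y) \ge 1$.
\end{corollary}

\section{Factors and cuts}
\label{sec:factors}

\subsection{Factorisation trees}

\begin{lemma}\label{lem:tree}
Every connected $Y$ with $\abs{Y} \ge 2$ has a \textbf{factorisation tree}. This is a tree whose nodes, the \textbf{blocks}, are irreducible configurations in $\spn{Y}$ with at least three points, such that:
\begin{enumerate}
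\item\label{t:1} Every edge is labelled by a point belonging to both of its ends.
\item\label{t:2} Every point of $Y$ lies in some block. Every point of a block $B$ lies in $Y$ or labels an edge at $B$.
\item\label{t:3} $h(Y)-1 = \sum_B (h(B)-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the single node $Y$. If a node has a factorisation $S,T$ with $\spn{S} \cap \spn{T} = \spn{p}$, replace it by $S \cup \set{p}$ and $T \cup \set{p}$, joined by an edge labelled $p$. Attach each old edge according to whether its label is in $S$ or in $T$. This preserves the three properties.

The new nodes are connected. Indeed, suppose $S \cup \set{p}$ is partitioned into $S_1 \ne \emptyset$ and $S_2 \ni p$, with $\spn{S_1} \cap \spn{S_2} = 0$. Since $\spn{S} \cap \spn{T} \sse \spn{S_2}$, also $\spn{S_1} \cap \spn{S_2 \cup T} = 0$, and the old node was not connected. All nodes have $h \ge 2$, so the process stops by Part \ref{t:3}. \qed
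\end{proof}

The \textbf{branches} at a block $B$ are the components left when $B$ is deleted. Each branch contains a leaf of the tree, and so by Part \ref{t:2} it contains a point of $Y$. By Part \ref{t:1}, the $j$-th coordinates of the points in a subtree $\mathcal{T}$ span a space of dimension at most
\begin{equation}\label{eq:subtree}
1 + \sum_{B \in \mathcal{T}} (d_j(B)-1).
\end{equation}
Part \ref{t:3} can be rewritten as
\begin{equation}\label{eq:defsum}
\delta(Y)-1 = \sum_B (\delta(B)-1) + \sum_j \Big( \sum_B (d_j(B)-1) - (d_j(Y)-1) \Big).
\end{equation}
All terms of the two outer sums are non-negative, by Corollary \ref{cor:lp} and \eqref{eq:subtree}.

\subsection{Axial cuts}

\begin{definition}\label{def:cut}
An \textbf{axial cut} of $Y$ is a partition into $S, T$ such that $Q := \spn{S} \cap \spn{T}$ is axial, has dimension at least $2$, and differs from both $\spn{S}$ and $\spn{T}$.
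\end{definition}

\begin{lemma}\label{lem:proj}
If $Y$ is irreducible and has no axial cut, then every $Y^j$ is irreducible.
\end{lemma}
\begin{proof}
We know that $Y^j$ is connected. Suppose it has a factorisation along the point $p$, and let $S, T \sse Y$ be the preimages of the two parts. Then $0 \ne \spn{S} \cap \spn{T} \sse E_j \ot p$ by Fact \ref{f:cap}, while neither $S$ nor $T$ lies in $E_j \ot p$. So $S, T$ is a factorisation or an axial cut of $Y$. \qed
\end{proof}

Both sides of an axial cut can be completed to irreducible configurations, because $Q$ consists of product tensors. The completions are not circuits, which is why our induction has to run over all irreducible configurations.

\begin{lemma}\label{lem:cut}
Let $S, T$ be an axial cut of an irreducible $Y$, and let $l := \dim Q$. Choose a set $G$ of $2l-1$ points of $Q$, any $l$ of them independent. Let $Y' := S \cup G$ and $Y'' := T \cup G$.
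\begin{enumerate}
\item\label{c:1} $Y'$ and $Y''$ are irreducible.
\item\label{c:2} $Y'$ and $Y''$ span proper subspaces of $\spn{Y}$, and neither is rational or a circuit.
\item\label{c:3} $h(Y) - D(Y) \ge (h(Y') - D(Y')) + (h(Y'') - D(Y''))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\spn{Y'} = \spn{S}$ and $\spn{Y''} = \spn{T}$, so $h(Y) = h(Y') + h(Y'') - l$.

Part \ref{c:1}: Suppose that a partition $S_1, S_2$ of $Y'$ violates connectedness or is a factorisation, and let $R := \spn{S_1} \cap \spn{S_2}$. One part, say $S_2$, contains $l$ points of $G$, whence $Q \sse \spn{S_2}$. Let $S_0$ consist of the points of $S_1$ outside $R$. In both cases $S_0 \ne \emptyset$. We have $S_0 \sse S$, and all other points of $S$ lie in $\spn{S_2}$. Using $\spn{S} \cap \spn{T} \sse \spn{S_2}$ we get
\[
0 \ne \spn{S_0} \cap \spn{Y \sm S_0} \sse \spn{S_1} \cap (\spn{S_2} + \spn{T}) = R.
\]
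So $R$ is spanned by a point, and equality holds. Since $R \sse \spn{S_0}$ and no point of $S_0$ lies in $R$, we have $\abs{S_0} \ge 2$. Also $\abs{Y \sm S_0} \ge \abs{T} \ge 2$. Thus $Y$ has a factorisation, a contradiction. The case of $Y''$ is symmetric.

Part \ref{c:2}: We have $h(Y'), h(Y'') \ge l+1$, so both are less than $h(Y)$. And $G$ contains $l+1$ dependent points.

Part \ref{c:3}: Let $Q = L \ot v$ with $L \sse E_j$. Coordinate $j$ is active on both sides, and $d_j(Y) \le d_j(Y') + d_j(Y'') - l$. For $i \ne j$ we have $d_i(Y) \le d_i(Y') + d_i(Y'') - 1$, because the two sides share a point. Hence $D(Y) \le D(Y') + D(Y'') - l$. \qed
\end{proof}

\begin{lemma}\label{lem:circ}
Let $Y$ be irreducible and let $j$ be active. If $Y^j$ is a circuit with $p \ge 4$ points, then $\ve_j(Y) \ge 2$.
\end{lemma}
\begin{proof}
Scale $Y^j$ so that $\sum_{v \in Y^j} v = 0$. Then $\sum_v u_v \ot v = 0$ holds iff all $u_v$ are equal. Let $L_v \ot v$ be the span of the fibre of $Y$ over $v$, let $L := \bigcap_v L_v$, and let $l := \dim L$. It follows that $h(Y) = \sum_v \dim L_v - l$, and that $L_v \ot v$ meets the span of the other fibres in $L \ot v$.

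Connectedness gives $l \ge 1$. If $l=1$, then by irreducibility each fibre is a single point, so all $L_v$ equal $L$, and $j$ is not active. Hence $l \ge 2$. Now $d_j(Y) \le l + \sum_v (\dim L_v - l) = h(Y) - (p-2)l$. Since $h(Y^j) = p-1$, we get $\ve_j(Y) \ge (p-2)(l-1) \ge 2$. \qed
\end{proof}

\section{Rational configurations}
\label{sec:rational}

Functions in $K^Y$ are multiplied pointwise. For $t \in K^Y$ call a subspace $R \sse K^Y$ \textbf{invariant} if $tR \sse R$. Such an $R$ is closed under multiplication with the indicator functions of the fibres of $t$, since these are polynomials in $t$. The following is a small part of Kronecker's theory of matrix pencils; compare \cite[Lemma 4.4]{MZ15}.

\begin{lemma}\label{lem:kron}
If $M \sse K^Y$ fulfils $\dim(M+tM) = \dim M + 1$, then there are an invariant $R \sse M$, a function $g$ and $a \ge 0$ such that $g, tg, \dots, t^a g$ is a basis of $M/R$. Consequently $g, tg, \dots, t^{a+1} g$ is a basis of $(M+tM)/R$.
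\end{lemma}
\begin{proof}
The space $M' := \set{f \in M : tf \in M}$ is a hyperplane of $M$. If it is invariant, take $R := M'$, $a := 0$ and $g \in M \sm M'$. Otherwise $M' + tM' = M$, and we apply induction on the dimension to $M'$. \qed
\end{proof}

\begin{lemma}\label{lem:lift}
Let $Y$ be irreducible with $n(Y) \ge 2$, let $j$ be active, and assume that $Y^j$ is rational. Then $Y$ is rational or $h(Y) \ge D(Y)$.
\end{lemma}
\begin{proof}
Write $h, D, d_i$ for the measures of $Y$. Let $\psi$ parametrise $Y^j$, with degree $e$. Then $e \ge \sum_{i \ne j} (d_i-1) \ge 1$, and so $2e \ge D - d_j$. Represent $z \in Y$ as $u_z \ot \psi(t_z)$, where $t \in K^Y$ has the same fibres as the projection. There are at least three fibres, as $Y^j$ is connected.

Let $W_0$ be the space of functions $z \mapsto f(u_z)$ for linear forms $f$ on $E_j$, and let $W_i := W_{i-1} + tW_{i-1}$. Then $\dim W_0 = d_j$. The coefficients of $\psi$ are independent, so $W_e$ consists of the restrictions to $Y$ of all linear forms on $E$. Thus $\spn{Y}$ is the dual space of $W_e$.

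Multiplication by $t$ maps $W_i/W_{i-1}$ onto $W_{i+1}/W_i$, so the dimensions of these quotients do not increase. If $\dim W_e/W_{e-1} \ge 2$, then $h \ge d_j + 2e \ge D$, as required. If $W_e = W_{e-1}$, then $W_e$ is invariant. Then $\spn{Y}$ is the direct sum of the spans of the fibres, contradicting connectedness. In the remaining case Lemma \ref{lem:kron} gives $W_e = R \oplus \spn{g, tg, \dots, t^a g}$, with $R$ invariant and the listed functions independent.

Consider a fibre $S = t^{-1}(\tau)$, its complement $T$, and $y \in \spn{S} \cap \spn{T}$. Every element of $R$ is the sum of an element of $R$ vanishing on $S$ and one vanishing on $T$. So $y$ annihilates $R$. Furthermore $y(t^i g) = \tau^i y(g)$, because $y \in \spn{S}$. Hence $\spn{S} \cap \spn{T}$ is one-dimensional. It is spanned by a point, since it lies in $E_j \ot \psi(\tau)$. As $\abs{T} \ge 2$, irreducibility forces $\abs{S} = 1$. Thus $t$ is injective. Every point of $Y$ can now play the role of $y$, and so $R = 0$ and $a = h-1$. In particular $g$ has no zero.

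Let $w \in W_0$. For $0 \le i \le e$ we have $t^i w = g f_i(t)$, with polynomials $f_i$ of degree at most $h-1$. For $i<e$ the polynomial $f_{i+1} - t f_i$ has degree at most $h$ and $\abs{Y} \ge h+1$ zeros, so it is zero. Therefore $f_e = t^e f_0$, and $\deg f_0 \le h-1-e$. This means that $u_z = g(z) \vp_j(t_z)$ for some $\vp_j \in E_j[t]$ of degree at most $h-1-e$. So $Y$ is rational. \qed
\end{proof}

It remains to understand the configurations where no projection lowers the deficiency.

\begin{lemma}\label{lem:crit}
Let $Y$ be irreducible without axial cuts, with $n(Y) \ge 2$ and $\ve_j(Y) = 0$ for all $j$. Let $h := h(Y)$.
\begin{enumerate}
\item\label{k:1} Any $h$ points of $Y$ are independent.
\item\label{k:2} $Y$ is a circuit or is rational.
\end{enumerate}
\end{lemma}
\begin{proof}
Part \ref{k:1}: Otherwise $Y$ contains a circuit which does not span $\spn{Y}$. Extend it to a set $X \sse Y$ which is maximal among the connected subsets with $h(X) < h$. Let $T := Y \sm X$. By maximality no point of $T$ lies in $\spn{X}$, and $X \cup P$ spans $\spn{Y}$ for every ear $P$ on $X$. So all ears on $X$ have the same size $p := h - h(X) + 1 \ge 2$. Conversely, any $p$ independent points of $T$ form an ear, since their span meets $\spn{X}$.

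By Corollary \ref{cor:lp} we have $\ve_j(X) = \ve_j(X \cup P) = 0$ for all $j$ and all ears $P$. So the case of equality in Lemma \ref{lem:ear} always applies, and each $q_P$ is a product tensor by Fact \ref{f:prod}. Since $X, T$ is not a factorisation, $Q := \spn{X} \cap \spn{T}$ has dimension at least $2$. We show that $X, T$ is an axial cut.

Fix an ear $P$. As $\dim Q \ge 2$, some $y \in T$ lies outside $\spn{P}$; let $P^+ := P \cup \set{y}$. For each $z \in P^+$ the set $P^+ \sm \set{z}$ is an ear. The $p+1 \ge 3$ associated product tensors are pairwise non-proportional, having different supports in the independent set $P^+$. They lie in the two-dimensional space $\spn{P^+} \cap \spn{X}$. By Fact \ref{f:prod} this space has the form $L \ot v$, with $L \sse E_j$ for some $j$. We use the notation of Section \ref{sec:ears} for this $j$.

We have $L \sse U_X \cap U_{P^+}$, while $U_X \cap U_{P^+ \sm \set{z}}$ is one-dimensional for each $z \in P^+$. So the vectors $u_z$, $z \in P^+$, are independent. Thus $\dim U_P = p$, and Lemma \ref{lem:ear} gives $\dim V_P = 1$. That is, $V_P = \spn{v} \sse V_X$. Since $X \cup P$ spans $\spn{Y}$, we get $V_Y = V_X$. Again by Lemma \ref{lem:ear}, \emph{every} ear $P'$ on $X$ now has $\dim V_{P'} = 1$.

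A point of $T$ either lies in $\spn{P}$, or forms an ear with $p-1 \ge 1$ points of $P$. In both cases it lies in $E_j \ot v$. Hence $Q$ is axial. We have $Q \ne \spn{T}$, since $T \not\sse \spn{X}$. And $Q \ne \spn{X}$, since otherwise $Y \sse E_j \ot v$ and $n(Y) \le 1$. So $X, T$ is an axial cut, a contradiction.

Part \ref{k:2}: Given Part \ref{k:1}, we can follow the proof of \cite[Theorem 4.2]{MZ15}. If $\abs{Y} = h+1$, then $Y$ is a circuit. Otherwise choose $Z \sse Y$ with $h+2$ points. Then $\spn{Z} = \spn{Y}$, and any $h+1$ points of $Z$ form a circuit. The linear relations of $Z$ form a two-dimensional subspace of $K^Z$, in which no non-zero element has two zeros. Choose a basis $\lambda, t\lambda$ of it, where $\lambda$ has no zero. Then $t \in K^Z$ is injective.

Fix $j$, and let $A, B \sse K^Z$ be the spaces of linear forms evaluated at the $u_z$ and at the $v_z$ respectively. Then $\dim A = d_j := d_j(Y)$, and $\dim B = h+1-d_j$ as $\ve_j(Y)=0$. The space $\lambda(A+tA)$ is orthogonal to $B$, so $\dim(A+tA) \le d_j+1$. No function in $A$ is supported on a single point, because each $u_z$ lies in the span of the others. So $A$ has no non-zero invariant subspace, and Lemma \ref{lem:kron} yields $A = \spn{g, tg, \dots, t^{d_j-1} g}$. In other words, $u_z$ is proportional to $\vp_j(t_z)$, for some $\vp_j \in E_j[t]$ of degree $d_j-1$ with independent coefficients.

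Any tensor product of some of the $\vp_j$ again has independent coefficients. The $h+2$ values $\vp(t_z)$ of $\vp := \vp_1 \ot \dots \ot \vp_m$ span only $h$ dimensions. So $\deg \vp = h-1$, and the coefficients of $\vp$ are a basis of $\spn{Y}$. Let $y \in Y$ have the entries $y_0, \dots, y_{h-1}$ in this basis. Write $\vp = \vp_j \ot \psi$ for an active $j$. With respect to the coefficients of $\vp_j$ and $\psi$, the tensor $y$ is the Hankel matrix $(y_{a+b})$. This matrix has rank one, and it has at least two rows and columns since $n(Y) \ge 2$. By Fact \ref{f:hankel}, $y$ is a value of $\vp$, possibly at $t = \infty$. After a fractional linear change of the parameter, all these finitely many parameters are finite. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $Y$ be an irreducible configuration over an algebraically closed field, and assume that $Y$ is not rational. Then $n(Y) \le \delta(Y)+1$. If equality holds, then $Y$ is a circuit.
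\end{theorem}
\begin{proof}
We use induction on $h(Y) + n(Y)$, and write $n := n(Y)$. As $\delta(Y) \ge 1$, we can assume $n \ge 2$. Recall from \eqref{eq:hD} that $\delta \ge n$ is equivalent to $h \ge D$.

Suppose that $Y$ has an axial cut. The induction hypothesis applies to $Y', Y''$ from Lemma \ref{lem:cut}. They are not circuits, so $h(Y') \ge D(Y')$ and $h(Y'') \ge D(Y'')$. Hence $h(Y) \ge D(Y)$.

So assume there is no axial cut. By Lemma \ref{lem:proj} all $Y^j$ are irreducible. If $Y^j$ is rational for some active $j$, then $h(Y) \ge D(Y)$ by Lemma \ref{lem:lift}. Otherwise the induction hypothesis applies to $Y^j$ for every active $j$. It says that $\delta(Y^j) \ge n-1$, or that $Y^j$ is a circuit with $\delta(Y^j) = n-2$. If the latter holds for some $j$, then $n \ge 3$, and $Y^j$ has $h(Y^j)+1 = D(Y^j) \ge 4$ points. Lemma \ref{lem:circ} then gives $\delta(Y) = \delta(Y^j) + \ve_j(Y) \ge n$.

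Finally assume $\delta(Y^j) \ge n-1$ for all active $j$. Then $\delta(Y) \ge n-1$. Equality forces $\ve_j(Y) = 0$ for all active $j$, and for the other $j$ this holds trivially. In that case $Y$ is a circuit by Lemma \ref{lem:crit}. \qed
\end{proof}

A non-rational block $B$ with $n(B) \ge 3$ thus has $\delta(B)-1 \ge n(B)-2 \ge n(B)/3$. By \eqref{eq:defsum} we obtain:

\begin{corollary}\label{cor:structure}
Consider a factorisation tree of a connected configuration of deficiency $k$. At most $k-1$ blocks are non-rational and have more than two active coordinates. Each of them has at most $k+1$ active coordinates, and together they have at most $3(k-1)$.
\end{corollary}

\section{Exactly weighted clause-sets}
\label{sec:exact}

\begin{definition}\label{def:exact}
Let $K$ be any field. A clause-set $F$ is \textbf{$K$-exact} if there is $w: F \to K$ with $\sum_{C \in F} w(C) \chi_C = 1$, such that $\sum_{C \in F'} w(C) \chi_C \ne 0$ for all non-empty $F' \sse F$.
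\end{definition}

\begin{example}
UHITs are exact over every field. For positive real weights the condition on subsums is automatic. So $F$ is $\mathbb{R}$-exact if all assignments falsify the same positive number of clauses. The condition is also automatic for minimally unsatisfiable $F$, since each clause is the only one falsified by some assignment. So the unsatisfiable Tseitin formulas of connected graphs, where every assignment falsifies an odd number of clauses, are $\mathbb{F}_2$-exact.
\end{example}

Exactness is preserved by field extensions, so we again take $K$ to be algebraically closed. For exact $F$ the configuration $Y_F$ is connected. For if $S, T$ is a partition into non-empty sets with $\chi_\bot \in T$, then the weighted sum over $S$ is a non-zero element of $\spn{S} \cap \spn{T}$. Moreover $n(Y_F) = n(F)$ and $h(Y_F) \le c(F)$, whence $\delta(Y_F) \le \delta(F)$.

Each coordinate of $Y_F$ takes at most three values. This need not hold for its blocks, since a weighted subsum can be a product tensor without being a multiple of any $\chi_C$. The next lemma allows for this.

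\begin{lemma}\label{lem:three}
Let $B$ be an irreducible configuration in $(K^2)^{\ot m}$ with $n(B) \ge 2$. Suppose that $p$ of its active coordinates take at most three values each, up to scalars. Then $p \le \delta(B)+1$, and $p=0$ if $\delta(B)=1$.
\end{lemma}
\begin{proof}
We have $\abs{B} > h(B) = n(B) + \delta(B) \ge 3$, so none of the $p$ coordinates is injective on $B$. If $B$ is rational, then these coordinates have $\deg \vp_j \ge 2$. Hence $h(B)-1 \ge n(B)+p$, that is, $p \le \delta(B)-1$.

Otherwise $p \le n(B) \le \delta(B)+1$ by Theorem \ref{thm:main}. If $\delta(B)=1$, then $n(B)=2$ and $B$ is a circuit of four points. Two points agreeing in one active coordinate would span an axial space, and would yield a factorisation. So $p=0$. \qed
\end{proof}

\begin{corollary}\label{cor:2n}
An irreducible circuit of functions $\chi_C$ with $n \ge 2$ active coordinates has at least $2n$ elements.
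\end{corollary}
For $Y_F$ with $F$ a UHIT, this is the bound $c(F) \ge 2n(F)-1$ of \cite{Min26}.

\begin{theorem}\label{thm:fc}
Let $F$ be nonsingular and $K$-exact for some field $K$, with $n(F) \ge 1$. Then $n(F) \le 4\delta(F)-5$.
\end{theorem}
\begin{proof}
Let $k := \delta(Y_F) \le \delta(F)$, and take a factorisation tree of $Y_F$. Let $m_v \ge 1$ be the number of blocks in which the variable $v$ is active. Call $v$ \emph{private} to its block if $m_v=1$, and \emph{shared} otherwise. Equation \eqref{eq:defsum} becomes
\begin{equation}\label{eq:bool}
k-1 = \sum_B (\delta(B)-1) + \sum_v (m_v-1).
\end{equation}
Let $v$ be private to $B$. Then coordinate $v$ is constant on each branch at $B$, and equals there the value it has in the label of the connecting edge. Every branch contains a point of $Y_F$. So on $B$ this coordinate takes only the values $(1,0)$, $(0,1)$, $(1,1)$.

Call $B$ \emph{simple} if $n(B)=1$ and its active variable $v$ is private. Then $B$ has exactly one point for each of the three values. By nonsingularity, the values $(1,0)$ and $(0,1)$ both occur also outside $B$, and so both occur in labels at $B$. Thus $B$ has degree at least $2$ in the tree. If the degree is $2$, then no branch has the value $(1,1)$, and $B$ is the only block containing $\chi_\bot$. So all simple blocks but at most one have degree at least $3$.

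For non-simple $B$ let $p(B)$ be the number of its private variables. By Lemma \ref{lem:three} we have $p(B) \le \delta(B)+1$, and $p(B)=0$ if $\delta(B)=1$. (For $n(B)=1$ we have $p(B)=0$ by definition.)

If there is only one block, then it is not simple, and $1 \le n(F) = p(B)$. So $k \ge 2$ and $n(F) \le k+1 \le 4k-5$.

Otherwise let $\ell$ be the number of leaves. A tree has at most $\ell-2$ nodes of degree at least $3$, so there are at most $\ell-1$ simple blocks. Leaves are not simple, so a leaf of deficiency $1$ has a shared active variable. Hence $\ell$ is at most the number of blocks with $\delta(B) \ge 2$, plus $\sum_{v \text{ shared}} m_v$. Adding up shared variables, simple blocks and the numbers $p(B)$, we get
\begin{align*}
n(F)+1 &\le \sum_{B :\, \delta(B) \ge 2} (\delta(B)+2) + \sum_{v \text{ shared}} (m_v+1) \\
&\le 4 \sum_B (\delta(B)-1) + 3 \sum_v (m_v-1).
\end{align*}
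By \eqref{eq:bool} this is at most $4(k-1)$. \qed
\end{proof}

For every $k \ge 2$, a nonsingular UHIT of deficiency $k$ with $4k-5$ variables is constructed in \cite[Section 1]{KZ16}. Thus:

\begin{corollary}\label{cor:fc}
Let $k \ge 2$. Up to isomorphism, only finitely many nonsingular clause-sets of deficiency $k$ are exact over some field. For each field, the maximal number of variables among them is $4k-5$.
\end{corollary}

\section{Uniqueness of decompositions}
\label{sec:unique}

Again $K$ is algebraically closed. The points form the Segre variety in the projective space of $E$. Curves are reduced and may have several components, and degrees refer to this embedding.

\begin{theorem}\label{thm:unique}
Let $x = x_1 + \dots + x_r$ be a sum of non-zero product tensors. Assume that for each $j$ the $j$-th coordinates of any $k_j$ of the $x_a$ are independent, where $2 \le k_j < r$ and $2r < \sum_j k_j$. Then the following are equivalent:
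\begin{enumerate}
\item\label{u:1} Up to order, this is the only way to write $x$ as a sum of at most $r$ non-zero product tensors.
\item\label{u:2} $(x_1, \dots, x_r)$ is isolated among the $r$-tuples of non-zero product tensors with sum $x$.
\item\label{u:3} For no $s \ge 2$ do $s$ of the $x_a$ lie on a connected curve of degree at most $2s-2$ in the Segre variety.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly Part \ref{u:1} implies Part \ref{u:2}. Assume next that Part \ref{u:3} fails. The connected curve spans a vector space of dimension at most $2s-1$. Let each of the $s$ terms vary in the two-dimensional cone over a component containing it. Summation maps this irreducible variety of dimension $2s$ to that vector space. By the theorem on fibre dimensions no fibre has an isolated point, and so Part \ref{u:2} fails.

Assume finally that Part \ref{u:1} fails, with a second decomposition $x = \sum_b y_b$. Split the family of all $x_a$ and $y_b$ into the components of its matroid. In each component the $x_a$ and the $y_b$ have the same sum, so each component contains some $y_b$. There are at most $r$ of the $y_b$, and not all components are pairs $x_a = y_b$. So some component contains a set $X$ of $s \ge 2$ of the $x_a$, and at most $s$ of the $y_b$. Its points form a connected configuration $Y \supseteq X$ with $h(Y) \le 2s-1$.

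Take a factorisation tree of $Y$. For each point of $X$ choose a block containing it, its \emph{home}. The \emph{port} of this point at a block $B$ is the point itself if $B$ is its home. Otherwise it is the label of the first edge on the path from $B$ to its home. We claim that every block with at least three different ports is rational.

Given the claim, the ports at any block $B$ lie on a connected curve of degree at most $h(B)-1$. Indeed, two ports are joined by a chain of at most $n(B) \le h(B)-1$ lines, changing one coordinate at a time. Take the union of these curves over the smallest subtree containing all homes. Each label in this subtree is a port at both ends of its edge, so the union is connected. It contains $X$, and its degree is at most $h(Y)-1 \le 2s-2$. So Part \ref{u:3} fails.

To prove the claim, suppose $B$ is not rational and has the ports $z_1, \dots, z_g$ with $g \ge 3$. Then $s \ge 3$. Let $\kappa_j := \min(k_j, s-1) \ge 2$. The hypotheses imply $m \ge 3$. At most one $k_j$ is at least $s$, since otherwise Corollary \ref{cor:lp} gives $h(Y) \ge 1 + 2(s-1) + 1$. Truncating that one loses at most $r-s$, and so
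\[
\textstyle\sum_j \kappa_j \ge (2r+1) - (r-s) \ge 2s+1.
\]
Let $e_j := \sum_{B' \ne B} (d_j(B')-1)$. By \eqref{eq:subtree} we have $d_j(B) + e_j \ge \kappa_j$ for all $j$. We show that $e_j \ge \kappa_j$ if $j$ is not active in $B$.

Let $u$ be the common $j$-th coordinate of $B$. Let $L_i$ be spanned by $u$ and the $j$-th coordinates in the branches attached by the label $z_i$. By \eqref{eq:subtree} we have $\sum_i \dim (L_i/\spn{u}) \le e_j$. On the other hand $\sum_i L_i$ contains the $j$-th coordinates of $X$, so it has dimension at least $\kappa_j$. Suppose $e_j < \kappa_j$. Then this dimension equals $\kappa_j$, and the spaces $L_i/\spn{u}$ are independent.

Choose $\kappa_j+1$ points of $X$ which have at least three different ports at $B$. Their $j$-th coordinates are minimally dependent. Group the terms of this relation by ports. Each group sum is non-zero by minimality, and lies in $\spn{u}$ by the independence of the $L_i/\spn{u}$. So two of the groups are already dependent, contradicting minimality. Thus $e_j \ge \kappa_j$.

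Theorem \ref{thm:main} gives $h(B) \ge D(B)-1$. With Corollary \ref{cor:lp} for the other blocks,
\[
h(Y) = h(B) + \sum_{B' \ne B} (h(B')-1) \ge D(B) - 1 + \sum_j e_j \ge \sum_j \kappa_j - 1 \ge 2s.
\]
This contradicts $h(Y) \le 2s-1$, and proves the claim. \qed
\end{proof}

Part \ref{u:2} holds whenever the tangent spaces to the cone of product tensors at $x_1, \dots, x_r$ are independent. So under the hypotheses of the theorem, the rank of one Jacobian matrix can certify uniqueness. The strict inequality $2r < \sum_j k_j$ is needed: a general complex $4 \times 4 \times 4$ tensor of rank $6$ has exactly two decompositions \cite{CO12}.

\section{Conclusion and outlook}
\label{sec:concl}

For irreducible configurations of product tensors, rational normal curves are the only obstruction to the bound $n \le \delta+1$ (Theorem \ref{thm:main}). The proof rests on three steps:
\begin{itemize}
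\item If a projection destroys irreducibility, then there is an axial cut, and both sides can be completed to irreducible configurations (Lemmas \ref{lem:proj}, \ref{lem:cut}).
\item If a projection is rational, then rationality lifts, or $\delta \ge n$ (Lemma \ref{lem:lift}).
\item If there is no axial cut and no projection lowers the deficiency, then the points are in general position in their span (Lemma \ref{lem:crit}).
\end{itemize}
A clause has only three possibilities for each variable, and this rules out the exceptional curves. Hence FC holds for all exactly weighted clause-sets, with the same extremal value as for UHITs (Corollary \ref{cor:fc}).

We have not classified the non-rational irreducible circuits with $n = \delta+1$. Example \ref{exp:cycle} lies on a cycle of $2n$ lines, a curve of arithmetic genus one, and one may ask whether all such circuits of clauses with $n \ge 3$ lie on cycles of lines. Our results also do not cover minimally unsatisfiable clause-sets without an exact weighting. It would be interesting to know whether their Nullstellensatz certificates, which are identities between clause functions, can be treated by the same method.

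\end{document}
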